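\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title[The steady solution]{Treating committees as players: \\ the steady solution of monotone cooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shapley's aggregation problem asks how far a committee may be treated as a single player. We show that the monotone games of positive worth carry a non-empty, efficient and anonymous set-valued solution which commutes exactly with the operadic composition of games. It is obtained by applying an idea of Sprumont to Owen's multilinear extension. Our main result is that this solution is forced. On strictly monotone games, it is the only efficient, anonymous and homogeneous solution which is unaffected by dummy players, which pays outsiders independently of the inner structure of committees, and which is regular, meaning that its graph is a closed connected analytic manifold and that it is a $C^1$ function near the additive games. No linearity is assumed, and the Shapley value appears as its derivative at the additive games. We deduce that no real-analytic single-valued solution on all strictly monotone games satisfies these axioms. No semialgebraic one does either, but continuous ones do.
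\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\subsection*{The aggregation problem}
A modeller may enter a firm or a parliament into a cooperative game as one player, or may open it up and list its members. If the conduct of the player $i$ of a game $\alpha$ is governed by a game $\beta$ on a set $B$, the detailed model is a compound game $\alpha\circ_i\beta$. Such compositions go back to Shapley \cite{Sha63} and Owen \cite{Owe64}. Laplace Mermoud and Roca i Lucio \cite{LMR25} recently showed that they make the collection of all games into an operad. They were motivated by the \emph{aggregation problem} of \cite{Sha63}: how much do the predictions of a solution concept depend on the level of detail of the model?

\medskip

There are two things one may ask of a solution $\rho$. The weaker one is that the players outside $B$ be paid the same in $\alpha\circ_i\beta$ as in $\alpha$. The stronger one is that, in addition, the committee divide its payoff according to the solution of its own game:
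\[
\rho(\alpha\circ_i\beta)=\rho(\alpha)\otimes_i\rho(\beta)~.
\]
Here $\otimes_i$ is the partial tensor product of \cite{LMR25}, so the stronger requirement says that $\rho$ is a morphism of operads.

\medskip

The known positive results are partial. Shapley \cite{Sha63} composed stable sets of simple games, and Megiddo \cite{Meg74} described the kernel of a compound game with simple components. For non-negative games the core satisfies an inclusion, which can be strict \cite{Owe64,LMR25}. Owen's modification of the Shapley value \cite{Owe77} takes the committees as additional data. The Banzhaf index is characterized by its behaviour on two-tier games \cite{DEH05,Hai19}, but it is not efficient, and these characterizations assume additivity or the transfer axiom. Other ways of merging and splitting players are studied in \cite{vdB12,Bes19}.

\medskip

There is also an elementary obstruction. The three-player unanimity game is a composite of two two-player unanimity games, so efficiency and symmetry award the same player both $1/3$ and $1/2$. However, unanimity games lie on the boundary of the cone of monotone games. We show that in its interior, the cone of \emph{strictly monotone} games, the problem has a canonical and non-trivial answer.

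\subsection*{A solution which commutes with composition}
Let the players arrive at independent random times, and pay each of them their marginal contribution on arrival. Uniform arrival times give the Shapley value. We call the vector of expected payoffs \emph{steady} if the laws of the arrival times are such that, at every date, the expected gains made so far are divided in the same proportions. Let $\sigma(v)$ be the set of steady allocations of $v$.

\begin{theoremintro}[Propositions \ref{prop: basic} and \ref{prop: existence}, Theorem \ref{thm: morphism}]
For every monotone game $v$ of positive worth, $\sigma(v)$ is a non-empty compact subset of the Weber set, hence of the core when $v$ is convex. For any two such games,
\[
\sigma(\alpha\circ_i\beta)=\sigma(\alpha)\otimes_i\sigma(\beta)~.
\]
\end{theoremintro}

The idea of a path with constant shares is not ours. It underlies Montgomery's index numbers \cite{Mon37} and Sprumont's ordinally proportional cost sharing rule \cite{Spr98}, which Wang and Zhu \cite{WZ02} extended from two agents to any number. For a strictly monotone game, the equation defining $\sigma$ is that of this rule, applied to the multilinear extension. What we add is the compatibility with composition, on the whole closed cone, and the three theorems below.

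\medskip

Call a solution on strictly monotone games \emph{regular} if, for each set of players, its graph is a closed connected real-analytic submanifold, and if it is single-valued and continuously differentiable near the additive games.

\begin{theoremintro}[Theorem \ref{thm: manifold} and Proposition \ref{prop: single}]
On strictly monotone games, $\sigma$ is regular, and its derivative at any additive game is the Shapley value. Outside a closed set of measure zero, $\sigma(v)$ is finite of odd cardinality. The games on which it is a single point form a suboperad, which contains all strictly monotone two-player games.
\end{theoremintro}

For instance, if $v(\{1\})=a$, $v(\{2\})=b$ and $v(\{1,2\})=1$, with $a,b\in(0,1)$ and $a+b\neq1$, the two payoffs are proportional to $\log\frac{1-a}{b}$ and $\log\frac{1-b}{a}$.

\subsection*{Rigidity}
Our main result is that the weaker of the two requirements already forces this solution. Call a solution \emph{admissible} if it is efficient, anonymous and homogeneous, if adding a dummy player changes nothing for the others, and if it meets the weaker requirement (Definition \ref{def: admissible}). A \emph{value} is a single-valued solution.

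\begin{theoremintro}[Theorems \ref{thm: rigidity} and \ref{thm: characterization}]\label{intro: rigidity}
The steady solution is the only regular admissible solution on strictly monotone games. Moreover, any admissible value of class $C^k$, defined for all sets of players near the additive games with positive weights, agrees with $\sigma$ to order $k$ at these games.
\end{theoremintro}

The axioms mention neither paths nor marginal contributions, and they include no form of additivity. For $k=1$, the theorem thus derives the Shapley value as the first-order term of any admissible $C^1$ value. In the proof, the Taylor coefficients of the difference of two admissible values are indexed by hypergraphs. Splitting a player in two reduces the problem to hypertrees, and these are eliminated by turning a hyperedge into a committee. The reduction to trees is reminiscent of the characterization of Butcher series in \cite{MMMV16}.

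\subsection*{Single-valued solutions}
We construct a strictly monotone convex game with two steady allocations. Together with Theorem \ref{intro: rigidity}, this gives the first point of the following result.

\begin{theoremintro}[Theorems \ref{thm: impossibility} and \ref{thm: continuous}]
Consider values defined for all finite sets of players.
\begin{enumerate}
\item No admissible value is real-analytic on an open domain containing the strictly monotone convex games.
\item No admissible value on the strictly monotone convex games is semialgebraic.
\item On strictly monotone games, there is a continuous admissible value which commutes with composition and lies in the Weber set.
\end{enumerate}
\end{theoremintro}

The second point covers the Shapley value, the normalized Banzhaf index, the nucleolus and any other rule defined by polynomial equations and inequalities. The third shows that continuity is not enough for uniqueness. We do not know whether there is an admissible $C^\infty$ value on all strictly monotone games.

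\section{Recollections on compound games and on solution concepts}

In this section, we fix our notation and state the axioms.

\subsection{Games and their multilinear extensions}
A \emph{game} on a finite non-empty set $N$ is a function $v:2^N\to\R$ with $v(\emptyset)=0$. It is \emph{normalized} if $v(N)=1$. Games form a vector space $\G(N)$, with basis the unanimity games $u_S$, for $\emptyset\neq S\subseteq N$. We identify $w\in\R^N$ with the additive game $w(S)=\sum_{j\in S}w_j$, and we write $\partial_jv(S)=v(S\cup\{j\})-v(S\setminus\{j\})$.

\begin{definition}[Capacities and strict games]
A game $v$ is a \emph{capacity} if $v(N)>0$ and $\partial_jv\geq0$ for all $j$. It is \emph{strictly monotone}, or \emph{strict}, if $\partial_jv(S)>0$ for all $j$ and $S$. We denote these two sets of games by $\M(N)$ and $\M^+(N)$.
\end{definition}

The set $\M^+(N)$ is an open convex cone in $\G(N)$, dense in $\M(N)$. The additive games in it are the elements of $\R^N_{>0}$.

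\medskip

The \emph{multilinear extension} $f_v$ of Owen \cite{Owe72} is the polynomial on $\R^N$ which is affine in each variable and equals $v(S)$ at the indicator vector of $S$. The value of such a polynomial at a point of $[0,1]^N$ is a convex combination of its values at the vertices, with positive coefficients if the point is interior. Hence $\partial_jf_v$ is non-negative on the cube if $v$ is a capacity, and positive if $v$ is strict. Likewise, $v$ is convex if and only if $\partial_j\partial_kf_v\geq0$ on the cube for all $j\neq k$.

\medskip

The \emph{Weber set} $W(v)$ is the convex hull of the marginal vectors of $v$. It is the core when $v$ is convex \cite{Sha71}. Writing $\one=(1,\dots,1)$, the Shapley value is $\mathrm{Sh}_j(v)=\int_0^1\partial_jf_v(t\one)\,dt$, see \cite{Owe72}.

\subsection{The partial composition}
Let $\alpha\in\G(A)$, $\beta\in\G(B)$ and $i\in A$, with $B$ disjoint from $A\setminus\{i\}$. Following \cite{LMR25}, the game $\alpha\circ_i\beta$ on $(A\setminus\{i\})\cup B$ is given by
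\[
(\alpha\circ_i\beta)(S\cup T)=\beta(B)\,\alpha(S)+\partial_i\alpha(S)\,\beta(T)~,\qquad S\subseteq A\setminus\{i\},\quad T\subseteq B~.
\]
These maps are bilinear and satisfy the sequential and parallel associativity axioms of an operad. On additive games they restrict to the \emph{partial tensor product}: $x\otimes_iy$ has coordinates $y(B)x_j$ for $j\in A\setminus\{i\}$ and $x_iy_b$ for $b\in B$. If $\beta$ is normalized, then
\begin{equation}\label{eq: substitution}
f_{\alpha\circ_i\beta}(p,q)=f_\alpha\big(p,f_\beta(q)\big)~,\qquad p\in\R^{A\setminus\{i\}},\quad q\in\R^B~,
\end{equation}
since both sides are affine in each variable and agree at the vertices. By the chain rule, capacities and strict games are stable under composition.

\subsection{The axioms}
A \emph{solution} $\rho$ assigns a set $\rho(v)\subseteq\R^N$ to each game of its domain. A \emph{value} is a solution which always consists of one point. We write $\pi_B:\R^{(A\setminus\{i\})\cup B}\to\R^A$ for the map which replaces the coordinates in $B$ by their sum. For $c>0$, the game $v\oplus c$ has one more player than $v$, who adds $c$ to every coalition.

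\begin{definition}[Admissible solution]\label{def: admissible}
A solution $\rho$ is \emph{admissible} if the following hold whenever all the games involved are in its domain.
\begin{enumerate}
\item \emph{Efficiency:} $x(N)=v(N)$ for all $x\in\rho(v)$.
\item \emph{Anonymity:} $\rho$ commutes with bijections of player sets.
\item \emph{Homogeneity:} $\rho(\lambda v)=\lambda\rho(v)$ for $\lambda>0$.
\item \emph{Dummy axiom:} $\rho(v\oplus c)=\rho(v)\times\{c\}$.
\item \emph{Aggregation:} $\pi_B\,\rho(\alpha\circ_i\beta)=\rho(\alpha)$ when $\beta$ is normalized.
\end{enumerate}
It \emph{commutes with composition} if $\rho(\alpha\circ_i\beta)=\{x\otimes_iy\mid x\in\rho(\alpha),\ y\in\rho(\beta)\}$.
\end{definition}

\begin{remark}\label{rmk: strong implies weak}
Let $\rho$ be a non-empty, efficient, anonymous and homogeneous solution on capacities or on strict games, with $\rho(w)=\{w\}$ on additive games. If it commutes with composition, then it is admissible. Aggregation is immediate, and the dummy axiom holds because $v\oplus c$ is obtained by inserting $v/v(N)$ into the additive game $(v(N),c)$.
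\end{remark}

\section{The steady solution}

We define the steady solution on all capacities, show that it is never empty, and prove that it commutes with composition.

\subsection{Schedules and steady allocations}
A \emph{schedule} is a continuous map $p:[0,1]\to[0,1]^N$ with non-decreasing coordinates, such that $p(0)=0$ and $p(1)=\one$. Each coordinate defines an atomless probability measure $dp_j$, and $d(f\circ p)=\sum_j\partial_jf(p)\,dp_j$ for every polynomial $f$.

\begin{definition}[Steady allocation]
Let $v$ be a capacity. A vector $x\in\R^N$ is a \emph{steady allocation} of $v$ if there is a schedule $p$ such that
\begin{equation}\label{eq: steady}
\int_0^t\partial_jf_v(p)\,dp_j=x_j\,\frac{f_v(p(t))}{v(N)}\qquad\text{for all }j\in N\text{ and }t\in[0,1]~.
\end{equation}
We then say that $p$ \emph{supports} $x$. The set of steady allocations is denoted by $\sigma(v)$.
\end{definition}

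A \emph{time change} is a continuous non-decreasing surjection $\tau:[0,1]\to[0,1]$. A schedule $p$ supports $x$ if and only if $p\circ\tau$ does.

\begin{proposition}\label{prop: basic}
The solution $\sigma$ is efficient, anonymous and homogeneous. It satisfies $\sigma(v)\subseteq W(v)$, and its graph is closed in $\M(N)\times\R^N$.
\end{proposition}

\begin{proof}
Anonymity and homogeneity are clear. Let the players arrive at independent times with laws $dp_j$. Almost surely there are no ties, and the expected marginal contribution of $j$ is $\int_0^1\partial_jf_v(p)\,dp_j=x_j$. So $x$ is an average of marginal vectors, and in particular it is efficient.

Any schedule factors through the time change $|N|^{-1}\sum_jp_j$, so every steady allocation is supported by a schedule with $|N|$-Lipschitz coordinates. Let $(v_n,x_n)\to(v,x)$ with $x_n\in\sigma(v_n)$. By the Arzel\`a--Ascoli theorem, a subsequence of such supporting schedules converges uniformly. Then the integrands in \eqref{eq: steady} converge uniformly and the measures converge weakly to atomless limits. Hence the limit schedule supports $x$.
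\end{proof}

\subsection{Existence}
For strict games, the definition becomes the boundary value problem of the ordinally proportional rule \cite{Spr98,WZ02}. We include the short existence proof for completeness.

\begin{lemma}\label{lemma: ode}
Let $v$ be strict. Then $x\in\sigma(v)$ if and only if $x\in\R^N_{>0}$ and there is a $C^1$ path $p$ in the cube with
\begin{equation}\label{eq: ode}
\dot p_j=\frac{x_j}{\partial_jf_v(p)}\quad\text{for all }j\in N~,\qquad p(0)=0~,
\end{equation}
and $p(1)=\one$.
\end{lemma}

\begin{proof}
Let $p$ support $x$. Then $x_j=\int_0^1\partial_jf_v(p)\,dp_j>0$. Since $v$ is strict, $p$ is constant on any interval on which $f_v(p)$ is, so it factors through the time change $f_v(p)/v(N)$. We may thus assume that $f_v(p(t))=t\,v(N)$. Then \eqref{eq: steady} reads $\partial_jf_v(p)\,dp_j=x_j\,dt$, which is \eqref{eq: ode}. Conversely, \eqref{eq: ode} gives $f_v(p(t))=t\,x(N)$. Taking $t=1$ gives $x(N)=v(N)$, and \eqref{eq: steady} follows.
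\end{proof}

\begin{proposition}\label{prop: existence}
Every capacity has a steady allocation.
\end{proposition}

\begin{proof}
Let $v$ be strict. The paths of Lemma \ref{lemma: ode} are the fixed points of the operator
\begin{equation}\label{eq: operator}
\mathcal T(p)_j(t)=\int_0^t\frac{ds}{\partial_jf_v(p(s))}\bigg/\int_0^1\frac{ds}{\partial_jf_v(p(s))}
\end{equation}
on the continuous maps $[0,1]\to[0,1]^N$. This operator is continuous and its image is uniformly Lipschitz, so it has a fixed point by Schauder's theorem. The general case follows from the density of strict games and Proposition \ref{prop: basic}.
\end{proof}

\subsection{Compatibility with the partial composition}
For strict games, the compatibility comes from the chain rule. For general capacities, we must also exclude that part of a committee arrives while the committee has no influence on the quotient game.

\begin{lemma}\label{lemma: no idle}
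Let $v$ be a capacity and let $p$ support $x$. If $x_i>0$, then $\partial_if_v(p(t))>0$ for $dp_i$-almost every $t$.
\end{lemma}

\begin{proof}
We may assume that $v$ is normalized. Write $f=f_v$ and $F=f\circ p$. Let $t_0$ be the last time at which $F=0$, let $t_1$ be the first time at which $F=1$, and let $P=\{j\mid x_j>0\}$.

Let $j\in P$. Since $f$ is affine in $p_j$ with values in $[0,1]$, we have $p_j\partial_jf\leq f$ and $(1-p_j)\partial_jf\leq1-f$ on the cube. Suppose that $p_j(t_0)=c>0$. For $t>t_0$,
\[
x_jF(t)=\int_{t_0}^t\partial_jf(p)\,dp_j\leq F(t)\,\frac{p_j(t)-c}{c}~.
\]
Dividing by $F(t)$ and letting $t\to t_0$ gives $x_j=0$, a contradiction. So $p_j(t_0)=0$, and the second inequality gives $p_j(t_1)=1$ in the same way. Thus $dp_j$ is carried by $(t_0,t_1)$. For $t$ in this interval, the integrals of $\partial_jf(p)\,dp_j$ over $[0,t]$ and $[t,1]$ are both positive, so $0<p_j(t)<1$.

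Now let $k\notin P$. By \eqref{eq: steady}, $\partial_kf(p(t))=0$ for $dp_k$-almost every $t$. For such a $t$ in $(t_0,t_1)$, the function $r\mapsto\partial_kf(r,p_{N\setminus P}(t))$ is non-negative on $[0,1]^P$, affine in each variable, and zero at an interior point. It therefore vanishes identically. By the chain rule, $g(r)=f(r,p_{N\setminus P}(t))$ does not depend on $t\in(t_0,t_1)$.

Finally, $\partial_ig$ is non-negative on $[0,1]^P$ and affine in each variable, and it is not zero because $x_i>0$. So it is positive on $(0,1)^P$, which contains $p_P(t)$ for all $t\in(t_0,t_1)$.
\end{proof}

\begin{lemma}\label{lemma: sync}
For any time changes $\tau_1,\tau_2$, there are time changes $a_1,a_2$ with $\tau_1\circ a_1=\tau_2\circ a_2$.
\end{lemma}

\begin{proof}
If both are homeomorphisms, put $\theta=(\tau_1^{-1}+\tau_2^{-1})/2$ and $a_k=\tau_k^{-1}\circ\theta^{-1}$. Since $a_1(t)+a_2(t)=2t$, these maps are $2$-Lipschitz. In general, apply this to $(1-\varepsilon)\tau_k+\varepsilon\,\mathrm{id}$ and extract a uniformly convergent subsequence as $\varepsilon\to0$.
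\end{proof}

\begin{theorem}\label{thm: morphism}
For all capacities $\alpha\in\M(A)$ and $\beta\in\M(B)$, and all $i\in A$,
\[
\sigma(\alpha\circ_i\beta)=\sigma(\alpha)\otimes_i\sigma(\beta)~.
\]
In particular, $\sigma$ is admissible.
\end{theorem}

\begin{proof}
By homogeneity, we may assume that both games are normalized. Consider a schedule $(p_{A\setminus\{i\}},q)$ for the composite, and put $p_i=f_\beta(q)$. Then $p$ is a schedule on $A$. Write $F=f_\alpha\circ p$. By \eqref{eq: substitution}, the given schedule supports $z$ if and only if
\begin{equation}\label{eq: composite}
\partial_jf_\alpha(p)\,dp_j=z_j\,dF\quad(j\in A\setminus\{i\})~,\qquad
\partial_if_\alpha(p)\,\partial_bf_\beta(q)\,dq_b=z_b\,dF\quad(b\in B)~.
\end{equation}

Let $x\in\sigma(\alpha)$ and $y\in\sigma(\beta)$ be supported by $p$ and $q$. Applying Lemma \ref{lemma: sync} to $p_i$ and $f_\beta\circ q$, we may assume that $p_i=f_\beta(q)$. Then $\partial_bf_\beta(q)\,dq_b=y_b\,dp_i$, so \eqref{eq: composite} holds with $z=x\otimes_iy$.

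Conversely, assume \eqref{eq: composite} and put $x=\pi_Bz$. Summing over $b$ shows that $p$ supports $x$. If $x_i=0$, then $z$ vanishes on $B$ because $z\geq0$. So $z=x\otimes_iy$ for any $y\in\sigma(\beta)$, and such a $y$ exists by Proposition \ref{prop: existence}. If $x_i>0$, put $y_b=z_b/x_i$. Then
\[
\partial_if_\alpha(p)\,\big(\partial_bf_\beta(q)\,dq_b-y_b\,dp_i\big)=0~.
\]
Both measures in the bracket lie between $0$ and $dp_i=\sum_{b}\partial_bf_\beta(q)\,dq_b$. By Lemma \ref{lemma: no idle} they are equal, so $q$ supports $y$ and $z=x\otimes_iy$. The last claim follows from Remark \ref{rmk: strong implies weak}.
\end{proof}

\subsection{Examples and a criterion for uniqueness}

\begin{example}[Sugeno games]\label{ex: sugeno}
For $\kappa\neq0$ and a positive probability vector $w$, consider the strict game
\[
v_{\kappa,w}(S)=\frac{e^{\kappa w(S)}-1}{e^\kappa-1}~.
\]
These are the $\lambda$-measures of \cite{Sug74}, and they are convex for $\kappa>0$. The multilinear extension $f$ satisfies
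\begin{equation}\label{eq: sugeno}
1+(e^\kappa-1)f(p)=\prod_{j\in N}\big(1+(e^{\kappa w_j}-1)p_j\big)~.
\end{equation}
If $L_j$ is the logarithm of the $j$-th factor, then \eqref{eq: steady} reads $dL_j=x_j\sum_kdL_k$. Integrating gives $\sigma(v_{\kappa,w})=\{w\}$.

A normalized strict two-player game with individual worths $a$ and $b$ is additive if $a+b=1$. Otherwise it is the Sugeno game with $e^{\kappa w_1}=(1-a)/b$ and $e^{\kappa w_2}=(1-b)/a$. This is the formula of the introduction.
\end{example}

\begin{example}[Unanimity games]
The schedule $p_j(t)=t^{x_j}$ supports the positive probability vector $x$ in $u_N$, so $\sigma(u_N)$ is the whole simplex. This is unavoidable: every positive rational point of the simplex is an aggregate of the equal split of a larger unanimity game.
\end{example}

\begin{proposition}\label{prop: single}
The strict games with exactly one steady allocation form a suboperad. It contains all strict two-player games, and all strict games such that
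\[
\sum_{k\neq j}|\partial_k\partial_jv(S)|<2\,\partial_jv(S)\qquad\text{for all }j\in N\text{ and }S\subseteq N~.
\]
\end{proposition}

\begin{proof}
By Theorem \ref{thm: morphism} and Example \ref{ex: sugeno}, only the last claim needs a proof. Choose $L<2$ such that $\sum_k|\partial_k\partial_jf_v|-L\,\partial_jf_v\leq0$ at the vertices, for all $j$. This function is convex in each variable, so the inequality holds on the cube. Hence $\log\partial_jf_v$ is $L$-Lipschitz for the supremum norm.

The derivative of $g\mapsto\int_0^te^g/\int_0^1e^g$ in a direction $\eta$ is the covariance of $\eta$ with the indicator of $[0,t]$, for the probability density proportional to $e^g$. Its absolute value is at most $\|\eta\|_\infty/2$. So the operator \eqref{eq: operator} is a contraction, of ratio at most $L/2$.
\end{proof}

\section{The manifold of steady allocations}

From now on, all games are strict. We study the graph
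\[
\Sigma(N)=\{(v,x)\in\M^+(N)\times\R^N\mid x\in\sigma(v)\}
\]
in the way one studies the equilibrium manifold of an exchange economy \cite{Bal75}.

\begin{definition}[Regular solution]
A solution on strict games is \emph{regular} if, for each $N$, its graph is a connected real-analytic submanifold which is closed in $\M^+(N)\times\R^N$, and if it is a $C^1$ value on an open neighbourhood of $\R^N_{>0}$.
\end{definition}

Products and quotients of vectors are taken coordinatewise. For $q\in\R^N_{>0}$, let $v^q$ be the game with multilinear extension $p\mapsto f_v(qp)$. It is strict if $q\in(0,1]^N$ or if $q$ is close to $\one$.

\begin{lemma}\label{lemma: retraction}
Let $(v,x)\in\Sigma(N)$. There is a continuous path $(v_t)_{t\in[0,1]}$ of strict games with $v_0=x$, $v_1=v$ and $x\in\sigma(v_t)$ for all $t$. If $v$ is convex, so is every $v_t$.
\end{lemma}

\begin{proof}
Let $p$ be the path of Lemma \ref{lemma: ode}, and put $v_t=t^{-1}v^{p(t)}$ for $t>0$. The path $s\mapsto p(ts)/p(t)$ solves \eqref{eq: ode} for $(v_t,x)$ and ends at $\one$. Since $\dot p_j(0)=x_j/v(\{j\})$, the game $v_t$ tends to the additive game $x$ as $t\to0$. Rescaling preserves the non-negativity of the mixed second derivatives on the cube.
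\end{proof}

\begin{theorem}\label{thm: manifold}
The steady solution is regular. Near $w\in\R^N_{>0}$, it is a real-analytic value, and
\[
\sigma(w+\varepsilon h)=w+\varepsilon\,\mathrm{Sh}(h)+O(\varepsilon^2)\qquad\text{for all }h\in\G(N)~.
\]
Outside a closed subset of $\M^+(N)$ of measure zero, $\sigma(v)$ is finite of odd cardinality.
\end{theorem}

\begin{proof}
Consider \eqref{eq: ode} on the open set where all the $\partial_jf_v$ are positive, which contains the cube. The pairs $(v,x)\in\M^+(N)\times\R^N_{>0}$ for which the solution exists on $[0,1]$ form an open set, and $E(v,x)=p(1)$ is real-analytic on it. The coordinates of $p$ increase, so a solution which ends at $\one$ stays in the cube. By Lemma \ref{lemma: ode}, $\Sigma(N)=E^{-1}(\one)$.

We have $E(v^q,x)=E(v,x)/q$. Differentiating at $q=\one$ shows that $E$ is a submersion along $\Sigma(N)$. So $\Sigma(N)$ is an analytic submanifold, of the same dimension as $\M^+(N)$. It is closed by Proposition \ref{prop: basic}. It is connected by Lemma \ref{lemma: retraction}, since the set of pairs $(w,w)$ is connected.

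The projection $\Sigma(N)\to\M^+(N)$ is proper, because $0\leq x_j\leq v(N)$. The fibre over $w\in\R^N_{>0}$ is the single point $(w,w)$, since $W(w)=\{w\}$. It is a regular point, since $E(w,x)=x/w$. Hence $\sigma$ is an analytic value near $w$. If $p^\varepsilon$ is the path \eqref{eq: ode} for $w+\varepsilon h$, then
\[
\sigma_j(w+\varepsilon h)=w_j+\varepsilon\int_0^1\partial_jf_h(p^\varepsilon)\,dp_j^\varepsilon~,
\]
and $p^\varepsilon(t)\to t\one$ uniformly. This gives the derivative.

The set of critical values of the projection is closed by properness, and null by Sard's theorem. The other fibres are finite. Their parity is the degree modulo $2$ of a proper map to a connected manifold, and the fibre over $w$ shows that it is odd.
\end{proof}

\section{The rigidity of admissible solutions}

This section proves the main result. We first show that the axioms determine every Taylor coefficient of a value at the additive games, and then use analytic continuation.

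\subsection{The Taylor coefficients}

\begin{theorem}\label{thm: rigidity}
Let $k\geq0$, and let $\phi$ be an admissible value of class $C^k$, defined for every $N$ on an open neighbourhood of $\R^N_{>0}$ in $\M^+(N)$. Then $\phi$ and $\sigma$ have the same derivatives of order at most $k$ at every point of $\R^N_{>0}$, for every $N$.
\end{theorem}

\begin{proof}
Put $\delta=\phi-\sigma$, on neighbourhoods where $\sigma$ is an analytic value. Each use of an axiom below involves only games close to fixed additive games, so the domains play no further role. Efficiency and the dummy axiom give $\phi(w)=w$, which is the case $k=0$.

Let $k\geq1$. By induction, the derivatives of $\delta$ of order less than $k$ vanish on $\R^N_{>0}$ for all $N$. Let $D_w$ be the $k$-th derivative of $\delta$ at $w$, a symmetric $k$-linear map from $\G(N)$ to $\R^N$. The induction hypothesis has two consequences. First, $D_w$ vanishes as soon as one argument is additive, because the derivative of order $k-1$ is zero along $\R^N_{>0}$. Second, for any smooth family of games $\Theta(\varepsilon_1,\dots,\varepsilon_k)$ with $\Theta(0)=w$, the chain rule reduces to
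\begin{equation}\label{eq: chain}
\frac{\partial^k(\delta\circ\Theta)}{\partial\varepsilon_1\cdots\partial\varepsilon_k}(0)=D_w\Big(\frac{\partial\Theta}{\partial\varepsilon_1}(0),\dots,\frac{\partial\Theta}{\partial\varepsilon_k}(0)\Big)~.
\end{equation}

Fix integers $s_1,\dots,s_k\geq2$. A \emph{hypergraph} will be a tuple $H=(S_1,\dots,S_k)$ of subsets of $N$, its \emph{edges}, with $|S_l|=s_l$. Repetitions are allowed. Its set of \emph{vertices} is $V=\bigcup_lS_l$. Write $w^S=\prod_{j\in S}w_j$ and
\[
c_H(w)=D_w\big(w^{S_1}u_{S_1},\dots,w^{S_k}u_{S_k}\big)\in\R^N~.
\]
The unanimity games form a basis, and $u_S$ is additive when $|S|=1$. So it suffices to prove that $c_H=0$ for every $H$.

\medskip

$\triangleright$ \emph{Step 1: locality.} By \eqref{eq: chain}, $c_H(w)$ is the mixed derivative of $\delta$ along the family $v=w+\sum_l\varepsilon_lw^{S_l}u_{S_l}$. The players outside $V$ are dummies in $v$. Hence the coordinates of $c_H$ outside $V$ vanish, and the others can be computed with $V$ as the set of players. We regard $c_H$ as a continuous map $\R^V_{>0}\to\R^V$. By anonymity, it is compatible with relabelling the vertices.

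Suppose that $H$ is disconnected, so that $V=V_1\sqcup V_2$ with both parts non-empty and each edge inside one part. Let $v_1$ and $v_2$ be the restrictions of $v$, and let $c=v_2(V_2)$. Then $v$ is obtained by inserting $v_2/c$ into the dummy player of $v_1\oplus c$. So $\delta_j(v)=\delta_j(v_1)$ for $j\in V_1$. This does not depend on the $\varepsilon_l$ with $S_l\subseteq V_2$, so its mixed derivative vanishes. The same holds for $j\in V_2$. Thus $c_H=0$ when $H$ is disconnected.

\medskip

$\triangleright$ \emph{Step 2: homogeneity.} From $\delta(\lambda v)=\lambda\delta(v)$ we get $D_{\lambda w}=\lambda^{1-k}D_w$. So $c_H$ is homogeneous of degree
\[
m=1+\sum_{l=1}^k(s_l-1)~.
\]
The bipartite incidence graph of $H$ has $|V|+k$ nodes and $m+k-1$ links. If $H$ is connected, then $|V|\leq m$, with equality exactly when this graph is a tree. In that case we call $H$ a \emph{hypertree}. By Step 1, $c_H=0$ whenever $|V|>m$.

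\medskip

$\triangleright$ \emph{Step 3: splitting a player.} We claim that if $c_{H'}=0$ for all hypergraphs $H'$ with more vertices than $H$, then
\begin{equation}\label{eq: monomial}
c_H(w)=w^V\,c_H(\one)~.
\end{equation}
Let $i\in V$ and write $w_i=s+s'$ with $s,s'>0$. Let $y=(s,s')/w_i$, an additive game on two new players $b$ and $b'$, and let $\tilde w=w\otimes_iy$. Inserting $y$ at $i$ leaves $w^Su_S$ unchanged if $i\notin S$. If $i\in S$, it gives
\[
\tilde w^{T}u_{T}+\tilde w^{T'}u_{T'}~,\qquad T=(S\setminus\{i\})\cup\{b\},\quad T'=(S\setminus\{i\})\cup\{b'\}~.
\]
Differentiating the aggregation identity $\delta(v)=\pi_{\{b,b'\}}\delta(v\circ_iy)$ therefore gives
\[
c_H(w)=\sum_{H'}\pi_{\{b,b'\}}\,c_{H'}(\tilde w)~,
\]
where $H'$ runs over all the ways of replacing $i$ by $b$ or $b'$ in each edge containing it. If both $b$ and $b'$ are used, then $H'$ has more vertices than $H$ and contributes nothing. The two remaining terms are relabellings of $H$. Keeping the other weights fixed, we obtain
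\[
c_H\big|_{w_i=s+s'}=c_H\big|_{w_i=s}+c_H\big|_{w_i=s'}~.
\]
A continuous additive function on $(0,\infty)$ is linear. So $c_H$ is linear in each $w_i$, which proves \eqref{eq: monomial}.

\medskip

$\triangleright$ \emph{Step 4: hypertrees.} For a hypertree $H$ and a vertex $j$, called the \emph{root}, let $a(H,j)$ be the $j$-th coordinate of $c_H(\one)$. Call a vertex \emph{active} if it is the root or lies in at least two edges. Call an edge \emph{pendant} if it has exactly one active vertex. An edge at maximal distance from the root is pendant, so there is always at least one. We prove that $a(H,j)=0$ by strong induction on the number of pendant edges.

Let $B$ be a pendant edge, say $B=S_k$. Let $i$ be its active vertex and let $r=|B|$. The set $A=(V\setminus B)\cup\{i\}$ contains the root and all the other edges. Let $\bar w\in\R^A$ be equal to $r$ at $i$ and to $1$ elsewhere, let $y=\one/r\in\R^B$, and consider the games
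\[
\alpha=\bar w+\sum_{l<k}\varepsilon_lu_{S_l}\in\G(A)~,\qquad\beta=(1-\varepsilon_k)\,y+\varepsilon_ku_B\in\G(B)~.
\]
The game $\beta$ is normalized, and $\Theta=\alpha\circ_i\beta$ is a game on $V$ with $\Theta(0)=\one$. Its derivative at $0$ with respect to $\varepsilon_k$ is $r(u_B-y)$. For $l<k$, its derivative with respect to $\varepsilon_l$ is
\[
h_l=u_{S_l}\quad\text{if }i\notin S_l~,\qquad h_l=\frac1r\sum_{b\in B}u_{(S_l\setminus\{i\})\cup\{b\}}\quad\text{if }i\in S_l~.
\]
By aggregation, $\pi_B\delta(\Theta)=\delta(\alpha)$, which does not depend on $\varepsilon_k$. Since $y$ is additive, \eqref{eq: chain} gives
\[
\pi_B\,D_{\one}(h_1,\dots,h_{k-1},u_B)=0~.
\]
We expand this and take the $j$-th coordinate, which is a sum over $B$ if $j=i$. The result is
\begin{equation}\label{eq: relation}
\sum_{(H',j')}a(H',j')=0~.
\end{equation}
The sum is indexed as follows. The \emph{items} at $i$ are the edges other than $B$ which contain $i$, together with the root if $j=i$. There is at least one item, since $i$ is active. The pair $(H',j')$ is obtained by moving each item from $i$ to an arbitrary vertex of $B$. It is again a rooted hypertree on $V$.

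If all the items go to the same vertex, then $(H',j')$ is a relabelling of $(H,j)$. There are $r$ such terms. Otherwise, $B$ has at least two active vertices in $(H',j')$ and is no longer pendant. Every other edge keeps its number of active vertices, because the vertex at which it meets $B$, if any, is still active, and the status of the vertices outside $B$ is unchanged. So $(H',j')$ has fewer pendant edges, and $a(H',j')=0$ by induction. Now \eqref{eq: relation} reads $r\,a(H,j)=0$.

\medskip

$\triangleright$ \emph{Step 5: conclusion.} We use descending induction on $|V|$. The case $|V|>m$ is Step 2. For $|V|\leq m$, the induction hypothesis makes \eqref{eq: monomial} available. If $|V|=m$, then $H$ is disconnected or a hypertree, so $c_H(\one)=0$ by Steps 1 and 4, and $c_H=0$. If $|V|<m$, then $c_H$ is homogeneous of degree $|V|$ by \eqref{eq: monomial} and of degree $m$ by Step 2, so it vanishes.
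\end{proof}

\subsection{The characterization of the steady solution}

\begin{theorem}\label{thm: characterization}\leavevmode
\begin{enumerate}
\item Let $\phi$ be an admissible real-analytic value, defined for every $N$ on a connected open set $U(N)$ with $\R^N_{>0}\subseteq U(N)\subseteq\M^+(N)$. Then $\phi(v)\in\sigma(v)$ for all $v\in U(N)$.
\item The steady solution is the only regular admissible solution on strict games.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the identity principle in the following form. Let $X$ and $Y$ be analytic submanifolds of $\M^+(N)\times\R^N$, with $X$ connected and $Y$ closed. If $Y$ contains a non-empty open subset of $X$, then it contains $X$. Indeed, the interior of $X\cap Y$ in $X$ is closed in $X$, because $Y$ is closed and is locally the zero set of analytic functions.

In the first point, $\phi$ and $\sigma$ have the same Taylor series at the additive games by Theorem \ref{thm: rigidity}, so they agree nearby. We take for $X$ the graph of $\phi$ and $Y=\Sigma(N)$.

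For the second point, $\sigma$ is admissible and regular by Theorems \ref{thm: morphism} and \ref{thm: manifold}. Let $\rho$ be another such solution. Near the additive games, its graph is both an analytic submanifold and the graph of a $C^1$ map. This map is analytic, by the inverse function theorem applied to the projection. By Theorem \ref{thm: rigidity}, the graphs of $\rho$ and $\sigma$ share a non-empty subset which is open in both. Hence each contains the other.
\end{proof}

\section{Single-valued solutions}

Theorem \ref{thm: characterization} leaves one candidate for an analytic admissible value. We show that this candidate is not single-valued, even on convex games. We then construct continuous values which commute with composition.

\subsection{A convex game with two steady allocations}

\begin{lemma}\label{lemma: matrices}
There is a polynomial map $t\mapsto M(t)$, with values in the real symmetric $2\times2$ matrices, such that the solution of $\dot J=I+MJ$, $J(0)=0$, satisfies $\det J(1)<0$.
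\end{lemma}

\begin{proof}
The finite products of symmetric positive definite matrices form a group, which contains all rotations; see \cite{Bal68} for sharper statements. Indeed, let $P$ and $Q$ be two such matrices which do not commute. The orthogonal factor in the polar decomposition of $P^sQ$ lies in the group and is continuous in $s$. It is the identity for $s=0$ but not for $s=1$. So the group contains an arc of rotations, hence all of them.

We can thus write $G=-\operatorname{diag}(1,1/4)=e^{M_d}\cdots e^{M_1}$ with symmetric $M_l$. Let $M$ be equal to $M_l/\eta$ on $[2/3+(l-1)\eta,\,2/3+l\eta)$ for $1\leq l\leq d$, and to zero elsewhere. As $\eta\to0$,
\[
J(1)\longrightarrow\tfrac23G+\tfrac13I=\operatorname{diag}(-1/3,\,1/6)~.
\]
So $\det J(1)<0$ for small $\eta$. Finally, $J(1)$ depends continuously on $M$ in the $L^1$ norm, for which polynomials are dense.
\end{proof}

\begin{proposition}\label{prop: two}
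Some strict convex game has at least two steady allocations.
\end{proposition}

\begin{proof}
Conditions \eqref{eq: steady} and \eqref{eq: ode} make sense for any polynomial $F$ which vanishes at $0$ and has positive partial derivatives on the cube, with $F(\one)$ in place of $v(N)$. We first find such a polynomial in three variables with two steady allocations.

\medskip

$\triangleright$ \emph{The polynomial.} View the matrix $M(t)$ of Lemma \ref{lemma: matrices} as a symmetric operator on the plane $\one^\perp\subset\R^3$, extended by zero on $\one$. For $p\in\R^3$, let $\bar p$ be the mean of its coordinates and $\xi=p-\bar p\,\one$. Put
\[
F(p)=p_1+p_2+p_3-\tfrac12\big\langle\xi,M(\bar p)\,\xi\big\rangle\,\big(1-|\xi|^2\big)^n~.
\]
On the cube, $|\xi|^2\leq2/3$. The gradient of the last term is bounded there by a constant times $(|\xi|+n|\xi|^3)(1-|\xi|^2)^{n-1}$, which is $O(n^{-1/2})$. We fix $n$ so large that the partial derivatives of $F$ are positive on the cube. At $t\one$, the gradient of $F$ is $\one$ and its Hessian is $-M(t)$.

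\medskip

$\triangleright$ \emph{Two paths with the same endpoint.} Let $p(t;x)$ solve \eqref{eq: ode} for $F$, and let $E(x)=p(1;x)$. Then $E(tx)=p(t;x)$ and $p(t;\one)=t\one$. The derivative $Z(t)$ of $p(t;x)$ with respect to $x$ at $x=\one$ satisfies $\dot Z=I+MZ$ and $Z(0)=0$. So it acts as $t$ on $\one$ and as $J(t)$ on $\one^\perp$. Since $Z(t)=t\,dE(t\one)$, we get
\[
\det dE(t\one)=t^{-2}\det J(t)~,
\]
which is positive for small $t$ and negative for $t$ close to $1$.

The open set $\{x\in\R^3_{>0}\mid E(x)\text{ is defined and lies in }(0,1)^3\}$ contains $t\one$ for $0<t<1$. An injective continuous map from a connected open subset of $\R^3$ to $\R^3$ has constant local degree, so $E$ is not injective on this set. We get $x\neq x'$ with $E(x)=E(x')=q\in(0,1)^3$. Then $x$ and $x'$ are steady allocations of $F_1(p)=F(qp)$.

\medskip

$\triangleright$ \emph{Convexity.} Let $F_2=(1+F_1)^C-1$ for an integer $C\geq2$. All the partial derivatives are multiplied by the same function. So the same two schedules support two distinct steady allocations of $F_2$. Moreover,
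\[
\partial_a\partial_bF_2=C(1+F_1)^{C-2}\big((C-1)\,\partial_aF_1\,\partial_bF_1+(1+F_1)\,\partial_a\partial_bF_1\big)~.
\]
We fix $C$ so large that this is positive on the cube for all $a,b\in\{1,2,3\}$.

\medskip

$\triangleright$ \emph{The game.} Take $K\geq\deg F_2$ players of each of three types. In each monomial of $F_2$, replace $p_a^r$ by $e_r/\binom Kr$, where $e_r$ is the elementary symmetric polynomial in the $K$ variables of type $a$. The result is the multilinear extension $f$ of a game $v$. Consider a vertex with $s_a$ ones of type $a$, and distinct players $j$ and $k$ of types $a$ and $b$. Differentiating $e_r$ gives, uniformly in the vertex,
\[
K\,\partial_jf=\partial_aF_2(s/K)+O(1/K)~,\qquad K^2\,\partial_j\partial_kf=\partial_a\partial_bF_2(s/K)+O(1/K)~.
\]
So $v$ is strict and convex for large $K$. When all the variables of type $a$ are equal to $p_a$, we have $f=F_2(p)$ and $\partial_jf=\partial_aF_2(p)/K$. Hence each steady allocation of $F_2$, split equally within types, is a steady allocation of $v$.
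\end{proof}

\subsection{Analytic and semialgebraic values}

\begin{theorem}\label{thm: impossibility}\leavevmode
\begin{enumerate}
\item There is no admissible real-analytic value defined, for every $N$, on an open subset of $\M^+(N)$ containing the strict convex games.
\item Let $\phi$ be a value on all strict convex games which satisfies efficiency, anonymity and aggregation. Then its restriction to two-player games is not semialgebraic.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi$ be as in the first point. We restrict it to the connected component of its domain which contains the strict convex games. By Theorem \ref{thm: characterization}, its graph lies in $\Sigma(N)$. It is open in $\Sigma(N)$, since both are submanifolds of the same dimension. Let $v$ be strict and convex, let $x\in\sigma(v)$, and let $(v_t)$ be given by Lemma \ref{lemma: retraction}. The set of $t$ with $\phi(v_t)=x$ is open and closed, and it contains $0$. So $x=\phi(v)$, which contradicts Proposition \ref{prop: two}.

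For the second point, \eqref{eq: substitution} and \eqref{eq: sugeno} give
\[
v_{\kappa,w}\circ_iv_{\kappa w_i,y}=v_{\kappa,\,w\otimes_iy}~.
\]
Thus, for rational $w$, the game $v_{\kappa,w}$ can be refined into a Sugeno game with equal weights, on which $\phi$ is the equal split. By aggregation, $\phi(v_{\kappa,w})=w$ for all $\kappa>0$ and all rational $w$. Take two players, $\kappa=\log2$ and $s=2^{w_1}$. The individual worths are $s-1$ and $2/s-1$, and the first player gets $\log_2s$ for a dense set of $s\in(1,2)$. A semialgebraic function of one variable is continuous outside a finite set. So $\log_2s$ would be semialgebraic on an interval, which is false.
\end{proof}

\begin{remark}
By the same argument, efficiency, anonymity, aggregation and continuity force the two-player formula of Example \ref{ex: sugeno} on any value for strict games. For $a=1/2$ and $b=1/4$, the first player gets $\log2/\log3$, whereas equal division of the surplus gives $5/8$. So no such value is covariant under the addition of additive games, and neither is $\sigma$.
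\end{remark}

\subsection{Continuous values}
Let $v$ be a normalized strict game on $N$. A non-empty set $B\subseteq N$ is a \emph{committee} of $v$ if $v=\alpha\circ_i\beta$ for normalized strict games $\alpha$ and $\beta$, with $\beta$ played on $B$. The factors are then determined by
\begin{equation}\label{eq: factors}
\beta(T)=v(T)/v(B)~,\qquad\alpha(S)=v(S)~,\qquad\alpha(S\cup\{i\})=v(S\cup B)~,
\end{equation}
for $T\subseteq B$ and $S\subseteq N\setminus B$. The next lemma is a version of the separability theorems of Leontief \cite{Leo47} and Gorman \cite{Gor68}. See \cite{Meg75} for the decomposition theory of games.

\begin{lemma}\label{lemma: committees}
A non-empty set $B$ is a committee of $v$ if and only if, for all $j,k\in B$, the function $R_{jk}=\partial_jf_v/\partial_kf_v$ on the cube does not depend on the variables outside $B$. If $B$ and $B'$ are committees which are neither disjoint nor nested, then $B\cup B'$, $B\cap B'$ and $B\setminus B'$ are committees.
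\end{lemma}

\begin{proof}
The condition is necessary by \eqref{eq: substitution}. Conversely, write $f_v=f(p,q)$ with $q\in[0,1]^B$, and put $g(q)=f(0,q)/v(B)$. By assumption, $\mu=\partial_jf/\partial_jg$ is the same for all $j\in B$. Its numerator and denominator do not depend on $q_j$, so $\mu$ depends only on $p$. Hence $f(p,q)=f(p,0)+\mu(p)g(q)$ with $\mu(p)=f(p,\one)-f(p,0)$. This is \eqref{eq: substitution} for the games \eqref{eq: factors}.

The criterion holds for $B\cap B'$, since a variable outside this set is outside $B$ or outside $B'$. It holds for $B\cup B'$, since $R_{jk}=R_{jl}R_{lk}$ with $l\in B\cap B'$. Now let $j,k\in B\setminus B'$. The function $R_{jk}$ depends on the variables of $B'$ only through the multilinear extension $g'$ of the factor on $B'$. For $l\in B'\setminus B$, we have $\partial_lR_{jk}=0$ and $\partial_lg'>0$. So $R_{jk}$ does not depend on $g'$, and the criterion holds for $B\setminus B'$.
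\end{proof}

\begin{theorem}\label{thm: continuous}
There is a continuous admissible value $\phi$ on all strict games which commutes with composition and satisfies $\phi(v)\in W(v)$.
\end{theorem}

\begin{proof}
We construct $\phi$ on normalized games by induction on $n=|N|$, and extend it by homogeneity. For $n\leq2$, take $\phi=\sigma$, which is continuous by Propositions \ref{prop: basic} and \ref{prop: single}. Let $n\geq3$. Assume that on games with fewer players $\phi$ is defined, continuous and anonymous, lies in the Weber set and commutes with composition.

For $2\leq|B|<n$, let $\mathcal D_B$ be the set of normalized strict games which have $B$ as a committee. By \eqref{eq: factors}, it is relatively closed, and $\phi_B(\alpha\circ_i\beta)=\phi(\alpha)\otimes_i\phi(\beta)$ is continuous on it. The partial tensor product of two marginal vectors is a marginal vector of the composite \cite{LMR25}, so $\phi_B(v)\in W(v)$ by bilinearity. We check that $\phi_B=\phi_{B'}$ on $\mathcal D_B\cap\mathcal D_{B'}$.

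If $B\subseteq B'$, then $B$ is a committee of the factor on $B'$, by Lemma \ref{lemma: committees}. If they are disjoint, then $B'$ is a committee of the game $\alpha$ attached to $B$, by the same lemma. In both cases $v$ is a composite of three games. The equality follows from the induction hypothesis and the associativity axioms.

Otherwise, by Lemma \ref{lemma: committees}, the sets $B\cup B'$, $B\cap B'$, $B\setminus B'$ and $B'\setminus B$ are committees. Each of them is nested with, or disjoint from, each of $B$ and $B'$. If one of them, say $C$, satisfies $2\leq|C|<n$, then $\phi_B=\phi_C=\phi_{B'}$ at $v$. If none does, then $n=3$ and all the factors have two players. By Theorem \ref{thm: morphism}, $\phi_B(v)$ and $\phi_{B'}(v)$ are then both the unique element of $\sigma(v)$.

The maps $\phi_B$ thus glue to a continuous equivariant map on the closed set $\bigcup_B\mathcal D_B$. We extend it to all normalized strict games on $N$ by Tietze's theorem, and average the extension over the permutations of $N$. We then replace its value at $v$ by the nearest point of $W(v)$. This preserves continuity and equivariance, since $W(v)$ is a compact convex set which depends continuously and equivariantly on $v$. Neither operation changes the map on $\bigcup_B\mathcal D_B$. Transporting the result along bijections completes the induction. Admissibility follows from Remark \ref{rmk: strong implies weak}.
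\end{proof}

\end{document}
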